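# Moment-Based Shear Measurement with an Unknown Point-Spread Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for measuring weak lensing shear take a model of the point-spread function (PSF) as an input. We ask whether the unweighted image moments of galaxies determine the shear without one, and show that they do unless all galaxies are round and of the same size. The ellipticity has a natural extension to the difference of the normalised moments of two galaxies. Without pixel noise, this extension is a bounded, PSF-independent shear estimator that is unbiased to all orders in the shear. With noise, exact unbiasedness is impossible, but we construct estimators whose bias and mean squared error both fall as $1/N$ with the sample size. Given either the noise covariance or two exposures, the PSF may change arbitrarily from one pair of galaxies to the next. For one exposure with a common PSF, even the covariance of the Gaussian noise can be unknown. Finally, we bound the information lost with the PSF model. In the noise-free limit, for log-normal radii with scatter 0.5 that are independent of shape, the Cramér–Rao error grows by at most 26 per cent.

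## 1 Introduction

Weak gravitational lensing distorts galaxy images by a few per cent, and the telescope and atmosphere distort them by a similar amount. The two effects are conventionally separated by measuring the point-spread function (PSF) from stars and correcting the galaxies for it (Valdes, Tyson & Jarvis 1983; Kaiser, Squires & Broadhurst 1995). Errors in the PSF model then enter the shear at first order, so that the finite number of stars sets a floor on the systematic error (Paulin-Henriksson et al. 2008).

Other obstacles to accurate measurement have been addressed by self-calibration (Huff & Mandelbaum 2017; Hoekstra 2021), analytical shear responses (Li & Mandelbaum 2023; Lin, Li & Liu 2026) and Bayesian inference (Bernstein & Armstrong 2014; Mendoza et al. 2026). All of these methods require a PSF model. It is well known that an error in this model affects small galaxies more than large ones, and a trend of shear with size is a routine diagnostic. To our knowledge, however, it has not been shown that the galaxies alone determine the shear.

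The shape of a source is described by its flux-normalised central moments $\mu_{pq}$, or equivalently by the Stokes parameters (Viola, Kitching & Joachimi 2014),

$$u=\mu_{20}-\mu_{02},\qquad v=2\mu_{11},\qquad s=\mu_{20}+\mu_{02}. \tag{1}$$

We write $\mathbf Q=(u,v,s)$, $w=u+\mathrm iv$ and $t=|w|$. Every non-negative image lies in the cone $t\le s$, where the ellipticity is

$$\epsilon=\frac{w}{s+\sqrt{s^2-t^2}}. \tag{2}$$

For randomly oriented sources, the mean of $\epsilon$ is the reduced shear $g$ (Seitz & Schneider 1997).

Tessore & Bridle (2018, hereafter TB) reduced the measurement of $\epsilon$ to a problem about the means of three normal random variables. Their reduction assumes that the moments of the PSF and the covariance of the noise are known. It also makes a simple question visible. The PSF *translates* the Stokes parameters, whereas lensing acts on them *linearly*. Can the two be told apart from the distribution of the galaxy moments alone?

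In the following, we show that they can. Section 2 sets up the distribution of the uncorrected moments and identifies the one population for which the task is impossible. In Section 3, we derive an exactly unbiased shear estimator from two noise-free sources. Section 4 treats noisy data and the cost of not knowing the PSF. We discuss the assumptions in Section 5 and conclude in Section 6.

## 2 Distribution of the Uncorrected Moments

### 2.1 Signal

Let $F>0$ and $\mathbf Q$ be the flux and Stokes vector of a source before shear, with any isotropic magnification already included. A reduced shear $|g|<1$ maps the complex position $\zeta$ to

$$\zeta'=\frac{\zeta+g\zeta^*}{\sqrt{1-|g|^2}}. \tag{3}$$

Since $w$ and $s$ are the flux-weighted means of $\zeta^2$ and $|\zeta|^2$, they transform as

$$w'=\frac{w+2gs+g^2w^*}{1-|g|^2},\qquad s'=\frac{(1+|g|^2)s+g^*w+gw^*}{1-|g|^2}. \tag{4}$$

We write this as $\mathbf Q'=\Lambda\mathbf Q$. The map (3) has unit determinant, so $s^2-t^2$ is preserved, and $\Lambda$ is a Lorentz boost,

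$$\Lambda^{\mathrm T}\eta\Lambda=\Lambda\eta\Lambda^{\mathrm T}=\eta,\qquad \eta=\operatorname{diag}(-1,-1,1). \tag{5}$$

This geometry is familiar from lensing (Bernstein & Jarvis 2002) and polarimetry (Britton 2000). The axis of round sources, $\mathbf e=(0,0,1)$, is mapped to

$$\mathbf n=\Lambda\mathbf e=\frac{(2\operatorname{Re}g,\;2\operatorname{Im}g,\;1+|g|^2)}{1-|g|^2},\qquad \epsilon(\mathbf n)=g. \tag{6}$$

Normalised second central moments add under convolution (TB, appendix A). If $\boldsymbol\nu$ is the combined Stokes vector of the PSF and the pixel window, the observed source therefore has

$$\mathbf U=\Lambda\mathbf Q+\boldsymbol\nu. \tag{7}$$

### 2.2 Noise

We use the moment sums of TB without their PSF correction, and keep the total flux as a fourth variable. For pixel values $D_k$ at complex positions $\zeta_k$ relative to the centroid,

$$W=\sum_kD_k,\qquad X+\mathrm iY=\sum_kD_k\zeta_k^2,\qquad Z=\sum_kD_k|\zeta_k|^2. \tag{8}$$

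With $\mathbf S=(X,Y,Z)$, the data for one source are then

$$\mathbf V=(W,\mathbf S)=\mathbf V_0+\text{noise},\qquad \mathbf V_0=F\,(1,\mathbf U). \tag{9}$$

The noise has zero mean and a $4\times4$ covariance matrix $\mathsf C$. It is independent of the source and between sources, and is Gaussian unless stated otherwise.

### 2.3 Population

The pairs $(F,\mathbf Q)$ are drawn independently from an unknown *isotropic* population, meaning that their distribution is unchanged by $w\mapsto w\,\mathrm e^{2\mathrm i\varphi}$. Flux, size and ellipticity modulus may be correlated in any way.

We call the population *degenerate* if $\mathbf Q$ is almost surely constant. By isotropy, all sources are then round and of the same size $s$, and $\mathbf U=s\mathbf n+\boldsymbol\nu$. For a PSF of non-zero width in every direction, any small change of $g$ can be cancelled by a change of $\boldsymbol\nu$, and the shear cannot be measured. This will turn out to be the only exceptional population.

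It is also necessary that sources share a PSF. Suppose that each source has its own random PSF, whose Stokes vector is drawn from a second isotropic population sheared by $g'$. Exchanging the roles of source and PSF leaves the distribution of $\mathbf U$ unchanged, so that $g$ cannot be distinguished from $g'$. We now show that two sources per PSF are enough.

## 3 The Unbiased Pair Estimator

### 3.1 Ellipticity outside the Cone

For two noise-free sources with the same shear and PSF, the difference

$$\boldsymbol\Delta=\mathbf U_1-\mathbf U_2=\Lambda(\mathbf Q_1-\mathbf Q_2) \tag{10}$$

does not contain $\boldsymbol\nu$. It transforms like a Stokes vector, but need not lie in the cone, and the square root in (2) can be imaginary.

To extend the definition, we associate with any non-zero $\mathbf Q\in\mathbb R^3$ the polynomial

$$P_{\mathbf Q}(z)=w^*z^2-2sz+w. \tag{11}$$

If $|s|>t$, exactly one root lies in the closed unit disc, and for $s>t$ this root is the ellipticity (2). If $|s|\le t$, both roots $(s\pm\mathrm i\sqrt{t^2-s^2})/w^*$ lie on the unit circle. We define the ellipticity as the *mean of the roots in the closed unit disc*,

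$$\epsilon(\mathbf Q)=\begin{cases}\dfrac{w}{s+\operatorname{sgn}(s)\sqrt{s^2-t^2}} & \text{if } |s|>t,\\[3mm] \dfrac{s}{w^*} & \text{if } |s|\le t.\end{cases} \tag{12}$$

This function is continuous away from the origin, satisfies $|\epsilon|\le1$, and is unchanged when $\mathbf Q$ is multiplied by any non-zero real number.

### 3.2 Derivation of the Pair Estimator

For an image, $P_{\mathbf Q}(z)$ is the flux-weighted mean of $(\zeta-z\zeta^*)^2$. Let

$$z'=\frac{z+g}{1+g^*z}. \tag{13}$$

Substitution of (3) gives $\zeta'-z'\zeta'^*=\sqrt{1-|g|^2}\,(\zeta-z\zeta^*)/(1+g^*z)$, and hence

$$(1+g^*z)^2\,P_{\Lambda\mathbf Q}(z')=(1-|g|^2)\,P_{\mathbf Q}(z). \tag{14}$$

Both sides are linear in $\mathbf Q$, and the cone spans $\mathbb R^3$, so the identity holds for every $\mathbf Q$. The map (13) is a bijection of the closed disc. Shear therefore moves each root in the disc according to (13), whether or not $\mathbf Q$ belongs to an image.

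Rotating both sources by $\varphi$ multiplies each root of $P_{\mathbf Q_1-\mathbf Q_2}$ by $\mathrm e^{2\mathrm i\varphi}$, and leaves their joint distribution unchanged. For $|z|\le1$, the mean value property of holomorphic functions gives, as in Seitz & Schneider (1997),

$$\frac1\pi\int_0^\pi\frac{z\,\mathrm e^{2\mathrm i\varphi}+g}{1+g^*z\,\mathrm e^{2\mathrm i\varphi}}\,\mathrm d\varphi=g. \tag{15}$$

Pairs with $\boldsymbol\Delta=0$ are discarded, which is a rotation-invariant selection. Averaging (15) over the roots and the remaining pairs yields our first result.

*For every non-degenerate isotropic population, every $|g|<1$ and every PSF shared by the two sources,*

$$\mathrm E\big[\epsilon(\mathbf U_1-\mathbf U_2)\big]=g,\qquad \mathrm E\big[|\epsilon(\mathbf U_1-\mathbf U_2)-g|^2\big]\le1-|g|^2. \tag{16}$$

The inequality follows from $|\epsilon|\le 1$. The mean over $N$ independent pairs is thus exactly unbiased, with variance at most $1/N$, even if every pair has a different PSF.

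### 3.3 Properties of the Pair Estimator

The derivation uses only the joint isotropy of the two sources. If the second source is a star, $\mathbf Q_2=0$, we recover the usual PSF-corrected ellipticity. Equation (16) says that any other galaxy can take the place of the star.

A spread in size is not required. If the two sources have equal $s$ and $w_1-w_2\propto\mathrm e^{\mathrm i\vartheta}$, then (4) and (12) give

$$\epsilon(\boldsymbol\Delta)=\frac{g+g^*\mathrm e^{2\mathrm i\vartheta}}{1+g^{*2}\,\mathrm e^{2\mathrm i\vartheta}}, \tag{17}$$

whose mean over $\vartheta$ is indeed $g$.

There is also no freedom in the extension (12). Consider estimators $f(\boldsymbol\Delta)=w\,h(t,s)$ with real $h$, which is the generic form of TB applied to the difference. In Appendix A, we show that *(12) is the only such estimator that is bounded, continuous away from the origin, independent of the order of the two sources, and unbiased for all isotropic populations.*

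## 4 Shear Estimation with Noise

With non-singular Gaussian noise and an unknown PSF, no estimator is exactly unbiased for all non-degenerate populations, whatever the sample size (Appendix B). We therefore look for estimators $\hat g$ from $N$ independent units that satisfy

$$\mathrm E[\hat g]-g=O(1/N),\qquad \mathrm E\big[|\hat g-g|^2\big]=O(1/N). \tag{18}$$

The bias is then asymptotically negligible compared with the statistical error. The implied constants may depend on the population, the shear and the observing conditions.

### 4.1 Known Covariance Matrix

To avoid dividing by a noisy flux, we work with

$$\mathbf K=F_2\,(F_1\mathbf U_1)-F_1\,(F_2\mathbf U_2)=F_1F_2\,\Lambda(\mathbf Q_1-\mathbf Q_2). \tag{19}$$

By isotropy, its second moment matrix is $\mathsf M=\mathrm E[\mathbf K\mathbf K^{\mathrm T}]=\Lambda\operatorname{diag}(a,a,b)\Lambda^{\mathrm T}$, where

$$a=\tfrac12\,\mathrm E\big[F_1^2F_2^2\,|w_1-w_2|^2\big],\qquad b=\mathrm E\big[F_1^2F_2^2\,(s_1-s_2)^2\big]. \tag{20}$$

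Since $\operatorname{diag}(a,a,b)=(a+b)\,\mathbf e\mathbf e^{\mathrm T}-a\eta$, relation (5) gives

$$\mathsf M=(a+b)\,\mathbf n\mathbf n^{\mathrm T}-a\,\eta. \tag{21}$$

The matrix $\mathsf M\eta$ therefore has the eigenvalue $b$ with eigenvector $\mathbf n$, and the double eigenvalue $-a$. The gap $a+b$ is positive precisely when the population is non-degenerate. By (6), *the shear is the ellipticity of the leading eigenvector of $\mathsf M\eta$.*

It remains to estimate $\mathsf M$. For source $j$ with known covariance $\mathsf C_j$, we write

$$\mathbf V_j\mathbf V_j^{\mathrm T}-\mathsf C_j=\begin{pmatrix}\alpha_j&\boldsymbol\beta_j^{\mathrm T}\\ \boldsymbol\beta_j&\Gamma_j\end{pmatrix}. \tag{22}$$

Averaged over the noise, the blocks are $F_j^2$, $F_j^2\mathbf U_j$ and $F_j^2\mathbf U_j\mathbf U_j^{\mathrm T}$. As the noise of the two sources is independent,

$$\hat{\mathsf M}=\alpha_2\Gamma_1+\alpha_1\Gamma_2-\boldsymbol\beta_1\boldsymbol\beta_2^{\mathrm T}-\boldsymbol\beta_2\boldsymbol\beta_1^{\mathrm T} \tag{23}$$

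has noise average $\mathbf K\mathbf K^{\mathrm T}$, and expectation $\mathsf M$, for every $\boldsymbol\nu$. We average (23) over $N$ disjoint pairs and define

$$\hat g=\epsilon(\hat{\mathbf n}), \tag{24}$$

where $\hat{\mathbf n}$ is an eigenvector of $\langle\hat{\mathsf M}\rangle\eta$ for its largest real eigenvalue. A real $3\times3$ matrix always has one, and ties are broken by a fixed rule.

*Let the population be non-degenerate, with finite fourth moments of $F$ and $F\mathbf Q$. Let the PSF moments and noise covariances vary between pairs in any bounded way that is independent of the sources. Then the estimator (24) satisfies (18). If the observing conditions of the pairs are independent and identically distributed, $\sqrt N(\hat g-g)$ is asymptotically normal.*

Indeed, given the observing conditions, the matrices (23) are independent with common mean $\mathsf M$ and bounded variance. The estimator is a bounded function of their average. It is smooth near $\mathsf M$, because the leading eigenvalue is simple and $\mathbf n$ lies inside the cone. The claims then follow from Appendix B.

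At $g=0$, first-order perturbation of the eigenvector gives $\hat g\approx\langle\hat M_{us}+\mathrm i\hat M_{vs}\rangle/[2(a+b)]$. For unit fluxes, no flux noise, and the covariance $\sigma^2\operatorname{diag}(1,1,2)$ that TB found for $\mathbf S$, the asymptotic variance is therefore

$$\frac{\mathrm E\big[\big(|w_1-w_2|^2+4\sigma^2\big)\big((s_1-s_2)^2+4\sigma^2\big)\big]}{4N(a+b)^2}. \tag{25}$$

The relevant signal is the *spread* $\sqrt{a+b}$ of the Stokes parameters, rather than the size $s$ itself.

### 4.2 Multiple Exposures

A second exposure removes the need for a noise model. After rotating both exposures to a common frame, we form for each exposure $i=1,2$

$$\hat{\mathbf K}^{(i)}=W_2^{(i)}\mathbf S_1^{(i)}-W_1^{(i)}\mathbf S_2^{(i)}. \tag{26}$$

Its noise average is $\mathbf K$, whatever the PSF of that exposure. If the noise is independent between exposures, then

$$\hat{\mathsf M}=\tfrac12\Big(\hat{\mathbf K}^{(1)}\hat{\mathbf K}^{(2)\mathrm T}+\hat{\mathbf K}^{(2)}\hat{\mathbf K}^{(1)\mathrm T}\Big) \tag{27}$$

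again has expectation $\mathsf M$, and bounded variance under the same moment condition on the population.

*With (27) in place of (23), the result of Section 4.1 holds for unknown noise of any distribution with zero mean and bounded variance.* Both the PSF and the noise may change between pairs and between exposures.

### 4.3 Unknown Covariance Matrix

We finally consider a single exposure in which $N$ sources share an unknown PSF and an unknown Gaussian covariance $\mathsf C$. Second moments no longer separate the noise from the population. The problem resembles regression with errors in both variables, where non-normality of the signal makes the slope identifiable (Geary 1942; Reiersøl 1950). Here no such condition needs to be imposed, because the signal is confined to a cone.

The noise-free distribution of $\mathbf U$ is symmetric about the line through $\boldsymbol\nu$ in the direction $\mathbf n$, and we estimate the generator of this symmetry. Every generator of Lorentz transformations has the form $\mathsf J_{\mathbf m}\mathbf x=\eta\,(\mathbf m\times\mathbf x)$ for some $\mathbf m\in\mathbb R^3$. Including a translation $\mathbf d\in\mathbb R^3$, we define

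$$\mathsf A=\begin{pmatrix}0&0\\ \mathbf d&\mathsf J_{\mathbf m}\end{pmatrix}. \tag{28}$$

We absorb the noise into a symmetric $4\times4$ matrix $\mathsf B$, in the manner of the identity of Stein (1981), and collect the 16 unknowns into $\theta=(\mathbf m,\mathbf d,\mathsf B)$. For $\mathbf k\in\mathbb R^4$, let

$$L_N\theta(\mathbf k)=\frac1N\sum_{j=1}^N\big(\mathrm i\,\mathbf k^{\mathrm T}\mathsf A\mathbf V_j+\mathbf k^{\mathrm T}\mathsf B\mathbf k\big)\,\mathrm e^{\mathrm i\mathbf k\cdot\mathbf V_j}, \tag{29}$$

which is linear in $\theta$, and let $L\theta$ be its expectation. In Appendix C, we prove that for a non-degenerate population, $L\theta$ vanishes identically if and only if $\theta$ is a multiple of

$$\theta_0:\qquad\mathbf m=\mathbf n,\qquad \mathbf d=-\mathsf J_{\mathbf n}\boldsymbol\nu,\qquad \mathsf B=\tfrac12\big(\mathsf A\mathsf C+\mathsf C\mathsf A^{\mathrm T}\big). \tag{30}$$

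We therefore take the unit vector $\hat\theta$ that minimises

$$\int|L_N\theta(\mathbf k)|^2\,\mathrm e^{-|\mathbf k|^2/2}\,\mathrm d^4k, \tag{31}$$

and set $\hat g=\epsilon(\hat{\mathbf m})$, with $\hat g=0$ if $\hat{\mathbf m}=0$. The vector $\hat\theta$ is the lowest eigenvector of a real symmetric $16\times16$ matrix whose entries are sums of elementary Gaussian integrals.

*For every non-degenerate population with finite second moments of $F$ and $F\mathbf Q$, every PSF and every covariance matrix $\mathsf C$, this estimator satisfies (18) and is asymptotically normal.*

To see this, regard $L_N$ as 16 functions in the Hilbert space defined by (31). It is an average of independent, identically distributed terms, each with squared norm at most a constant times $1+|\mathbf V_j|^2$. The matrix of the form (31) is quadratic in $L_N$, and by (30) its lowest eigenvalue is simple at $L_N=L$. Hence $\hat g$ is a bounded function of $L_N$ that is smooth near $L$, where it equals $g$, and Appendix B applies.

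The same eigenvector measures the PSF, since $\mathbf d$ determines $\boldsymbol\nu$ up to a multiple of $\mathbf n$. This last component cannot be recovered: replacing $\mathbf Q$ by $\mathbf Q+c\,\mathbf e$ and $\boldsymbol\nu$ by $\boldsymbol\nu-c\,\mathbf n$ leaves the data unchanged. The size of the PSF thus remains unknown, but is not needed for the shear.

### 4.4 Cramér–Rao Lower Bounds

To quantify the cost of an unknown PSF, we compare the Cramér–Rao lower bounds (CRLB) on the variance of $\hat g$ for noise-free sources with a common PSF. Let $\rho=\sqrt{s^2-t^2}$, which is proportional to the area of the source. Suppose that the intrinsic ellipticity is independent of $(F,\rho)$, and that the densities are regular in the sense of Appendix D. We show there that, for every such distribution of ellipticities,

$$\frac{\mathrm{CRLB}(\text{PSF unknown})}{\mathrm{CRLB}(\text{PSF known})}\le\frac{\mathrm E[\rho^{-2}]}{\operatorname{Var}[\rho^{-1}]}. \tag{32}$$

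If the logarithm of the radius is normal with standard deviation $\sigma_r$, the right-hand side is $1/(1-\mathrm e^{-4\sigma_r^2})$. Observed values of $\sigma_r$ at fixed luminosity range from about 0.3 for bright galaxies to 0.5 for faint ones (Shen et al. 2003). The corresponding bounds on the growth of the standard error are factors of 1.82 and 1.26. In the latter case, at least 63 per cent of the Fisher information survives the loss of the PSF model.

## 5 Discussion

Our results rest on the following assumptions:

1. The centroids are known, and the sources are not blended.
2. The aperture contains the signal, and discretisation errors are negligible.
3. The selected sources are independent and intrinsically isotropic.
4. The sources share their shear, and those that are compared share their PSF.

The first two are inherited from TB, and the third excludes intrinsic alignments and selection effects. The fourth takes the place of a PSF model, and deserves a closer look.

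If the PSF moments of the two members of a pair differ by a fixed $\delta\boldsymbol\nu$, the vector (19) acquires a term $F_1F_2\,\delta\boldsymbol\nu$. The two sources are exchangeable, so that $\mathrm E[F_1^2F_2^2(\mathbf Q_1-\mathbf Q_2)]=0$, and

$$\mathsf M\;\longmapsto\;\mathsf M+\mathrm E[F^2]^2\,\delta\boldsymbol\nu\,\delta\boldsymbol\nu^{\mathrm T}. \tag{33}$$

The resulting shear error is *quadratic* in the change of the PSF across a pair. For the usual correction, it is linear in the error of the PSF model. This protection does not extend to a PSF that depends on the source itself, for example through its colour or brightness.

If the shear varies between sources, expanding $\mathsf M$ to first order with (4) shows that (24) converges to a weighted mean shear. The weights are proportional to $F^2[t^2+2s(s-\bar s)]$, where $\bar s=\mathrm E[F^2s]/\mathrm E[F^2]$. They can be negative for small galaxies, which matters in a broad redshift bin where size and shear are correlated.

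The results are analytical, and we have not tested them on image simulations. Unweighted moments are noisy, and the variance (25) grows as $\sigma^4$ for faint sources. The bound (32) applies to the noise-free limit, and we do not claim that our estimators attain it. Their most immediate use is therefore likely to be on bright samples, as a check on the shear that is independent of the stars.

## 6 Conclusion

We have shown that the unweighted moments of galaxies determine the shear without a PSF model, with the single exception of a population of round sources of equal size. One source per PSF is not enough, but two are. Without noise, the ellipticity of their difference is an exactly unbiased estimator, unique among the bounded, continuous, symmetric estimators of generic form.

With noise, the shear can still be measured at the rate $N^{-1/2}$, with asymptotically negligible bias and no model of the population. The noise need not be known either, provided that there are two exposures, or that it is Gaussian and the observing conditions are common to the sample. Stars therefore improve the precision of a shear measurement, but are not required for its consistency.

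## A Uniqueness of the Pair Estimator

Zhang & Komatsu (2011) characterised the ellipticity of a single source by turning unbiasedness into a differential equation. We use the same idea on all of $\mathbb R^3$. Let $f=w\,h(t,s)$ be bounded, even, and continuous away from the origin. It suffices to assume unbiasedness for populations in which $\mathbf Q$ has no atoms.

Let $p$ be a smooth, rotation-invariant probability density with compact support in $t>0$. Translating $p$ by $R\mathbf e$, with $R$ large, gives a population inside the cone. As a second population, take round sources with $s$ uniform on $[R,R+\delta]$.

The estimator is unbiased for both populations and for their equal mixture. Since $f$ is even, it is then also unbiased when one source is drawn from each. Letting $\delta\to0$, and using $\det\Lambda=1$,

$$\int f(\boldsymbol\Delta)\,p(\Lambda^{-1}\boldsymbol\Delta)\,\mathrm d^3\Delta=g. \tag{34}$$

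For real $g$, the generator of (4) is $2(s\partial_u+u\partial_s)$. We differentiate (34) at $g=0$, take the real part and integrate over the angle. With $H=t^2h$ and $\mathcal B=s\partial_t+t\partial_s$, the result is

$$-\int H\,\mathcal Bp\;\mathrm dt\,\mathrm ds=\int t\,p\;\mathrm dt\,\mathrm ds. \tag{35}$$

The field $\mathcal B$ is divergence-free and $\mathcal Bs=t$, so (35) states that $\mathcal B(H-s)=0$ in the sense of distributions. The continuous function $H-s$ is thus constant along each branch of the hyperbolae $s^2-t^2=\text{const}$ in $t>0$.

A branch with $|s|>t$ approaches the axis $t=0$, where $|H|=t|f|\to0$. Hence $H=s-\operatorname{sgn}(s)\sqrt{s^2-t^2}$ on it. A branch with $|s|<t$ crosses $s=0$, where $H=0$, because evenness of $f$ makes $h$ odd in $s$. Hence $H=s$ on it. Since $f=H/w^*$, this is (12), and the remaining points follow by continuity.

## B Bias and Convergence with Noise

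We first show that exact unbiasedness is impossible. Fix a non-singular Gaussian covariance, and suppose that a function $T$ of finitely many observations has expectation $g$ for all shears, PSFs and non-degenerate populations. Fix $g$ and $\boldsymbol\nu$, and let the population be uniform on a small ball about $(F,\mathbf Q)=(1,\mathbf e)$.

By Fubini's theorem, the noise average of $|T|$ is finite for almost all signals near the configuration in which every $\mathbf V_0$ equals $(1,\mathbf n+\boldsymbol\nu)$. In an exponential family, the set of parameters at which a statistic is integrable is convex, and its expectation is continuous in the interior of that set (Lehmann & Romano 2005, section 2.7). The noise average of $T$ is therefore continuous near this configuration. Shrinking the ball shows that it equals $g$ there. This is a contradiction, because $\mathbf n+\boldsymbol\nu$ does not determine $g$.

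We next derive (18). Let $x_N$ be a random element of a Hilbert space with mean $\mu$ and $\mathrm E\|x_N-\mu\|^2=O(1/N)$. Let $\Phi$ be bounded, measurable, and twice continuously differentiable near $\mu$. There is then a constant $c$ such that, for all $x$,

$$|\Phi(x)-\Phi(\mu)|\le c\|x-\mu\|,\qquad |\Phi(x)-\Phi(\mu)-\Phi'(\mu)(x-\mu)|\le c\|x-\mu\|^2. \tag{36}$$

Near $\mu$, these follow from Taylor's theorem, and elsewhere from the boundedness of $\Phi$.

The first inequality bounds the mean squared error of $\Phi(x_N)$ by $O(1/N)$. The second does the same for the bias, as the linear term has zero mean. If $x_N$ is an average of independent, identically distributed terms, the central limit theorem applies to the linear term. The remainder, multiplied by $\sqrt N$, tends to zero in mean, which gives asymptotic normality.

## C The Symmetry of the Noisy Distribution

We begin by showing that Gaussian noise cannot be absorbed into the population. Consider two random vectors of the form $F(1,\mathbf Q'+\boldsymbol\nu')$, each with $F>0$, $\mathbf Q'$ in the cone, and its own constant $\boldsymbol\nu'$. *If they have the same distribution after adding independent centred Gaussian noise with covariances $\mathsf C_1$ and $\mathsf C_2$, respectively, then $\mathsf C_1=\mathsf C_2$.*

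To prove this, take $\mathbf k=(k_0,\boldsymbol\kappa)$ with $\boldsymbol\kappa$ in the interior of the cone, and $k_0>|\boldsymbol\kappa||\boldsymbol\nu'|$ for both values of $\boldsymbol\nu'$. The projection $\xi$ of either signal on $\mathbf k$ is then non-negative. Choosing $c$ with $\Pr(\xi\le c)>0$, we have $\Pr(\xi\le c)\,\mathrm e^{-\lambda c}\le\mathrm E[\mathrm e^{-\lambda\xi}]\le1$ for $\lambda>0$. The noisy vector $\mathbf V$ therefore satisfies

$$\lim_{\lambda\to\infty}\frac2{\lambda^2}\ln\mathrm E\big[\mathrm e^{-\lambda\mathbf k\cdot\mathbf V}\big]=\mathbf k^{\mathrm T}\mathsf C_i\mathbf k,\qquad i=1,2. \tag{37}$$

The two quadratic forms agree on an open set, and are hence equal.

Now let $\phi_0$ be the characteristic function of $\mathbf V_0$. That of $\mathbf V$ is $\phi_0(\mathbf k)\,\mathrm e^{-\mathbf k^{\mathrm T}\mathsf C\mathbf k/2}$, and the expectation of (29) is

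$$L\theta(\mathbf k)=\mathrm e^{-\mathbf k^{\mathrm T}\mathsf C\mathbf k/2}\Big[\mathbf k^{\mathrm T}\mathsf A\nabla\phi_0+(\mathbf k^{\mathrm T}\mathsf B'\mathbf k)\,\phi_0\Big], \tag{38}$$

where $\mathsf B'=\mathsf B-(\mathsf A\mathsf C+\mathsf C\mathsf A^{\mathrm T})/2$. The first term in the bracket is the derivative at $\tau=0$ of $\phi_0(\mathrm e^{\tau\mathsf A^{\mathrm T}}\mathbf k)$, the characteristic function of $\mathrm e^{\tau\mathsf A}\mathbf V_0$.

For $\theta=\theta_0$, we have $\mathsf B'=0$, and $\mathrm e^{\tau\mathsf A}$ maps $\mathbf U$ to $\boldsymbol\nu+\mathrm e^{\tau\mathsf J_{\mathbf n}}\Lambda\mathbf Q$ at fixed $F$. The Lorentz generator $\Lambda^{-1}\mathsf J_{\mathbf n}\Lambda$ annihilates $\mathbf e$, so it generates rotations of $w$. By isotropy, the distribution of $\mathbf V_0$ is preserved, and $L\theta_0=0$.

Conversely, suppose that $L\theta=0$. Along the curve $\mathrm e^{\tau\mathsf A^{\mathrm T}}\mathbf k$, the vanishing of (38) is a linear differential equation with solution

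$$\phi_0\big(\mathrm e^{\tau\mathsf A^{\mathrm T}}\mathbf k\big)=\phi_0(\mathbf k)\,\mathrm e^{-\mathbf k^{\mathrm T}\mathsf B_\tau\mathbf k},\qquad \mathsf B_\tau=\int_0^\tau\mathrm e^{r\mathsf A}\,\mathsf B'\,\mathrm e^{r\mathsf A^{\mathrm T}}\,\mathrm dr. \tag{39}$$

Write $2\mathsf B_\tau=\mathsf C_1-\mathsf C_2$ with positive semi-definite $\mathsf C_1$ and $\mathsf C_2$. Equation (39) then says that $\mathbf V_0$ with noise $\mathsf C_1$ has the same distribution as $\mathrm e^{\tau\mathsf A}\mathbf V_0$ with noise $\mathsf C_2$. Both signals have the form considered above, since $\mathrm e^{\tau\mathsf J_{\mathbf m}}$ preserves the cone. Thus $\mathsf B_\tau=0$ for all $\tau$. It follows that $\mathsf B'=0$, and that the distribution of $\mathbf V_0$ is invariant under $\mathrm e^{\tau\mathsf A}$.

When $\mathrm e^{\tau\mathsf A}$ is applied to two independent sources, the translation cancels in (19), and $\mathbf K$ is mapped to $\mathsf G\mathbf K$ with $\mathsf G=\mathrm e^{\tau\mathsf J_{\mathbf m}}$. Hence $\mathsf G\mathsf M\mathsf G^{\mathrm T}=\mathsf M$. As $\mathsf G^{\mathrm T}\eta=\eta\mathsf G^{-1}$, the matrix $\mathsf G$ commutes with $\mathsf M\eta$, and preserves its simple eigenspace spanned by $\mathbf n$. It also preserves $\mathbf n^{\mathrm T}\eta\mathbf n=1$, so that $\mathsf G\mathbf n=\mathbf n$ by continuity in $\tau$. Therefore $\mathbf m\times\mathbf n=0$.

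Subtracting a multiple of $\theta_0$ now leaves a solution with $\mathbf m=0$. For this solution, $\mathbf U+\tau\mathbf d$ has the same distribution as $\mathbf U$ for all $\tau$, which forces $\mathbf d=0$. Then $\mathsf A=0$ and $\mathsf B=\mathsf B'=0$, which proves (30).

## D Information with an Unknown PSF

Applying the fixed inverse of the true boost to the data reparametrises the shear conformally, and the PSF moments linearly. The ratio (32) can therefore be computed at $g=0$.

We write $\mathbf Q=\rho\,(q_u,q_v,c)$, with $q_u+\mathrm iq_v=\sqrt{c^2-1}\,\mathrm e^{\mathrm i\vartheta}$, and set $x=\ln\rho$. The volume element is $\rho^3\,\mathrm dx\,\mathrm dc\,\mathrm d\vartheta$. Given $F$, the density of $\mathbf Q$ is thus proportional to $\rho^{-3}\,p(x|F)\,f(c)$, where $p$ and $f$ are the densities of $x$ and $c$.

We assume that both densities are smooth, that the expectations below are finite, and that the boundary terms vanish in the integrations by parts. With $y=\partial_x\ln p$ and $\lambda=-f'/f$, these integrations give

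$$\mathrm E[\rho^{-j}y]=j\,\mathrm E[\rho^{-j}]\quad(j=1,2),\qquad \mathrm E[\lambda q_u^2]=\mathrm E[c]. \tag{40}$$

The scores for $2\operatorname{Re}g$ and $\nu_u$ are obtained by applying $-(s\partial_u+u\partial_s)$ and $-\partial_u$ to the log-density. Using $\partial_ux=-q_u/\rho$ and $\partial_uc=c\,q_u/\rho$, they are

$$\ell_g=\lambda q_u,\qquad \ell_\nu=\frac{q_u}{\rho}\,(\lambda c-3+y). \tag{41}$$

Both are proportional to $\cos\vartheta$. The scores for $\operatorname{Im}g$ and $\nu_v$ are the same with $\sin\vartheta$. Those for $\nu_s$, and for any parameters of the isotropic population, do not depend on $\vartheta$. The Fisher matrix is therefore block diagonal, and the ratio (32) equals $1/(1-r^2)$, where $r$ is the correlation coefficient of $\ell_g$ and $\ell_\nu$.

Independence of size and shape, together with (40), gives

$$\mathrm E[\ell_g\ell_\nu]=\mathrm E[\rho^{-1}]\;\mathrm E\big[\lambda q_u^2(\lambda c-2)\big],\qquad \mathrm E[\ell_\nu^2]\ge\mathrm E[\rho^{-2}]\;\mathrm E\big[q_u^2(\lambda c-1)^2\big]. \tag{42}$$

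The second relation is Jensen's inequality for the distribution weighted by $\rho^{-2}$, under which $y$ has mean 2.

Since $q_u^2$ averages to $(c^2-1)/2$ over $\vartheta$, the Cauchy–Schwarz inequality yields

$$\mathrm E[c]^2=\mathrm E[\lambda q_u^2]^2\le\mathrm E[\lambda^2q_u^2c]\;\mathrm E[q_u^2/c]\le\tfrac12\,\mathrm E[\lambda^2q_u^2c]\;\mathrm E[c]. \tag{43}$$

Thus $\mathrm E[\lambda^2q_u^2c]\ge2\,\mathrm E[c]=2\,\mathrm E[\lambda q_u^2]>0$, and

$$0\le\mathrm E\big[\lambda q_u^2(\lambda c-2)\big]\le\mathrm E\big[\lambda q_u^2(\lambda c-1)\big]\le\sqrt{\mathrm E[\ell_g^2]\;\mathrm E\big[q_u^2(\lambda c-1)^2\big]}. \tag{44}$$

Combining (42) and (44) gives $r^2\le\mathrm E[\rho^{-1}]^2/\mathrm E[\rho^{-2}]$, which is the bound (32).
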